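# A few target labels suffice under exponential tilting, in any dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponential tilt model reweighs a labeled source domain to imitate a target domain, and it permits concept drift. Its existing guarantees assume that unlabeled target data identify the weights and that the source class probabilities can be estimated. We show that a few target labels can replace both assumptions. With $K$ classes, $p$ continuous features and an arbitrary source labeling rule, the weights can be learned to accuracy $\epsilon$ from $\mathrm{poly}(K)/\epsilon^2$ target labels, **whatever the value of $p$**. The method also uses $\mathrm{poly}(K)\,p\,\epsilon^{-4}\log(1/\epsilon)$ source and unlabeled target samples. For fixed $K$, these sample sizes are minimax optimal up to the logarithm, and the same number of labels is achieved by an algorithm whose running time is polynomial in $p$ and $1/\epsilon$.

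## 1 Introduction

When a classifier is moved to a new population, unlabeled inputs are usually plentiful and labels are scarce. A hospital that adopts a diagnostic model may have years of scans on file, but the resources to annotate only a few hundred. Maity et al. (2023) proposed to reweigh the training data by an *exponential tilt*: within each of $K$ classes, the target-to-source likelihood ratio is log-linear in $p$ features. Unlike covariate shift and label shift, this model lets both the class conditionals and the decision boundary change.

Their estimator, ExTRA, uses no target labels. Its analysis requires identifiability, curvature of a generally non-concave objective, and a consistent estimate of the source class probabilities. Identifiability already fails in linear discriminant analysis, and the class probabilities of a general high-dimensional source cannot be estimated. Fitting the model to labeled target data avoids these difficulties, but takes order $p/\epsilon^2$ labels. In their experiments $p$ is 512 or 2048.

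In this paper, we ask what unlabeled target data are worth when none of those conditions holds. We find that they still remove the entire dependence of the label complexity on the dimension. Our contributions are as follows.

- In Section 3 we give a method that uses source and unlabeled target data to find a subspace of dimension $\mathrm{poly}(K)$ nearly containing the current estimation error. Labels are spent only inside this subspace.
- In Section 4.2 we prove that $\mathrm{poly}(K)/\epsilon^2$ target labels suffice, and that this is achievable in polynomial time for fixed $K$. The source class probabilities may be any measurable functions, provided no class is too rare.
- In Section 4.3 we prove lower bounds for all three sample sizes and for the amount of misspecification that can be tolerated.

## 2 Related work

**Exponential tilting** for domain adaptation has been analyzed under conditions that force identifiability. These include anchor sets (Maity et al., 2023), a restriction on the binary source log-odds (Maity, 2025), and instrumental variables (Cheng et al., 2025). All three works plug in a fitted source classifier. Choi (2026) shows empirically that weak identification and estimation error can damage downstream conformal prediction. To our knowledge, no earlier guarantee for this model gives a dimension-free label complexity without identifiability.

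**Mixture models** supply the classical special case. If the source classes are Gaussian with identity covariance, the target is a Gaussian location mixture. Principal components then find the span of the means (Vempala and Wang, 2004), and the rate $(p/n)^{1/4}$ arises (Doss et al., 2023). Bing et al. (2024) develop moment and subspace estimators for mixtures of tilts of one common base measure with a known smooth density. In our problem each class has its own base measure, and these are unknown and cannot be estimated.

**Semi-supervised learning** has long used labels to resolve what an unlabeled mixture leaves open (Castelli and Cover, 1995). Ţifrea et al. (2023) determine the rates for two symmetric Gaussians, and part of our lower bound uses their construction. Ha and Chen (2025) obtain dimension-free label complexity for domain adaptation in linear structural causal models with low-dimensional interventions. We assume no model for the source.

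**Our techniques** borrow from several areas. The leverage score comes from D-optimal design (Kiefer and Wolfowitz, 1960), and the balancing vector from matrix scaling (Marshall and Olkin, 1968). Choosing a forecast to defeat the current test is the idea of defensive forecasting (Vovk et al., 2005). Spans of gradients (Samarov, 1993), iterative subspace refinement (Diakonikolas et al., 2025), and nearly vanishing polynomials (Diakonikolas and Kane, 2020) have all been used for dimension reduction. The new step is a convexity argument showing that a certain online design must reveal the tilt directions, for every source labeling rule.

## 3 The exponential tilt model with few target labels

**Notation.** Let $P$ and $Q$ be the source and target laws of $(X,Y)$, where $Y\in[K]$ and $K\ge2$. Our procedures see an input only through its sufficient statistic, so we write $X\in\mathbb R^p$ for that statistic and put $S(x)=(1,x^\top)^\top$. A parameter $\xi=(\xi_1,\dots,\xi_K)$ has blocks $\xi_k=(\alpha_k,\theta_k)$, and we call the $\theta_k$ its slopes. We write
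$$\omega_\xi(x,k)=\exp(\xi_k^\top S(x)),\qquad \|\xi\|_{\max}=\max_k\|\xi_k\|,\qquad \|u\|_A=(u^\top Au)^{1/2}.$$
Let $L=K+1$, and index vectors in $\mathbb R^L$ by $0,\dots,K$. The constant $B\ge2$ is a known bound that appears in the assumptions of Section 4.2. Throughout, $c$ denotes absolute constants, $C$ denotes constants depending only on $B$, and $a\lesssim b$ means $a\le CK^cb$.

**The model.** The exponential tilt model states that $dQ/dP=\omega_{\xi^\star}$. The learner has $n_P$ labeled source samples, $n_Q$ unlabeled target samples and $m$ labeled target samples. Unlabeled data constrain the parameter only through the matching equation
$$q_X(x)=\sum_{k=1}^Kp\{x,Y=k\}\,\omega_\xi(x,k),\tag{3.1}$$
where $q_X$ is the target input density and $p\{x,Y=k\}$ is the joint source density. Equivalently,
$$u_\xi(x)=\big(-1,\ \omega_\xi(x,1),\dots,\omega_\xi(x,K)\big)^\top$$
is orthogonal to the vector $\pi(x)=(q_X(x),p\{x,Y=1\},\dots,p\{x,Y=K\})^\top$. We cannot estimate $\pi(x)$. We rely instead on its nonnegativity and on the convexity of the coordinates of $u_\xi$.

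**Finding a subspace without labels.** The method proceeds in rounds. A round starts from an estimate $\hat\xi$ and a radius $\rho$ such that
$$\|\hat\xi\|_{\max}\le B,\qquad \|\Delta\|_{\max}\le\rho\le B,\qquad\text{where }\Delta=\xi^\star-\hat\xi.\tag{3.2}$$
Let $d_1,\dots,d_K$ be the slopes of $\Delta$. Fix $\kappa\in(0,1]$ and set $\tau=\kappa\rho^2$.

We pool the two domains into a law $\nu$. With probability $1/2$ we draw $(X,Y)\sim P$. Otherwise we draw $X\sim Q_X$ and set $Y=0$. With $\hat\xi_0=0$, define
$$a_y(x)=e^{\hat\xi_y^\top S(x)}\Big/\sum_{k=0}^Ke^{\hat\xi_k^\top S(x)}.$$
Under the model, $u=u_\Delta$ satisfies $\mathbb E_\nu[a_Y(X)u_Y(X)\mid X]=0$.

A *design* is a finitely supported nonnegative measure $\mu$ on smooth maps $u:\mathbb R^p\to\mathbb R^L$. It defines a matrix and a balancing vector at each point:
$$\Sigma(x)=\tau^2I+\int u(x)u(x)^\top\mu(du),\qquad \zeta(x)=\arg\min_{\zeta\in(0,\infty)^L}\Big\{\tfrac12\zeta^\top\Sigma(x)\zeta-\sum_{k=0}^K\log\zeta_k\Big\}.$$
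The first order conditions give
$$(\Sigma\zeta)_k=1/\zeta_k,\qquad \|\zeta\|_\Sigma^2=L,\qquad\|\zeta\|\le\sqrt L/\tau.\tag{3.3}$$
The *gain* and the *roughness* of a map $u$ are
$$G_\mu(u;x,y)=\|u(x)\|^2_{\Sigma(x)^{-1}}-\tau^{-1}\big(\zeta(x)^\top u(x)\big)\,a_y(x)u_y(x),$$
$$r(u,x)=\rho^{-4}\|\nabla u(x)-\nabla u(0)\|_F^2.$$

The first term of the gain rewards maps that the design does not yet cover. The second tests the matching equation and has mean zero at $u_\Delta$. We run a no-regret learner on this gain. Low regret forces the ellipsoid of $\Sigma(x)$ to cover $u_\Delta(x)$ while staying thin in a *positive* direction. A map with convex coordinates can remain in such an ellipsoid only if it curves very little along directions in which the ellipsoid does not move.

We use one of two learners, whose parameters are given in Appendix A.3.

- The **net learner** runs exponential weights with gain $G$ on a finite net of normalized tilts.
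- The **polynomial learner** runs projected gradient ascent with gain $G-r$ on designs over polynomial maps of low degree.

**Algorithm 1 (subspace).**
1. Run the learner on independent draws from $\nu$. Let $\mu$ be its design at a uniformly random step.
2. Form the matrix-valued map $F=[f_1,\dots,f_{L+2}]$, where $f_j=\sum_u\sqrt{\mu(\{u\})}\,g_{uj}\,u$ and the $g_{uj}$ are independent standard normals.
3. Put $X_0=0$ and draw fresh $X_1,\dots,X_R\sim P_X$, with $R=\lceil\kappa^{-2}\rceil$.
4. Return the span $V$ of the gradients of all entries of $F$ at $X_0,\dots,X_R$.

**Fitting inside the subspace.** Let $U=\mathbb R\times V$ and $\mathcal C_k=\{\xi_k\in\hat\xi_k+U:\|\xi_k-\hat\xi_k\|\le\rho\}$. Using fresh labeled samples from both domains, we solve the convex programs
$$\tilde\xi_k\in\arg\min_{\xi_k\in\mathcal C_k}\ \mathbb E_{\hat P}\big[\mathbb 1\{Y=k\}e^{\xi_k^\top S(X)}\big]-\mathbb E_{\hat Q}\big[\mathbb 1\{Y=k\}\,\xi_k^\top S(X)\big].\tag{3.4}$$
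The next round starts from $\tilde\xi$, with each block projected onto the ball of radius $B$, and with $\rho$ halved. The first round starts from $\hat\xi=0$ and $\rho=B$.

## 4 Theoretical properties

### 4.1 What unlabeled data identify

Equation (3.1) can have many solutions. However, they always share a subspace whose dimension does not depend on $p$.

**Proposition 4.1.** *Suppose $P_X$ has a density and every source class has positive probability. Then the slopes of all solutions of (3.1) together span a space of dimension at most $K^2$.*

The short proof in Appendix A.2 contains the convexity argument in its simplest form. The rest of the paper makes that argument stable and algorithmic.

### 4.2 Estimation of the tilt parameters

We begin by fixing the scale of the problem.

**Assumption 4.2.** $\|\xi^\star\|_{\max}\le B$, $P\{Y=k\}\ge1/(BK)$ for all $k$, and $\mathbb E_P\exp\{(v^\top X)^2/B^2\}\le2$ for all unit vectors $v$.

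Next we quantify the continuity of the features.

**Assumption 4.3.** $P_X$ has a weakly differentiable density $p_X$ with $\int|\partial_vp_X|\le B$ for all unit vectors $v$.

This holds in every dimension if the Fisher information matrix of $p_X$ is at most $B^2I$, and it is preserved under mixing. In particular, it holds for any random vector perturbed by independent $N(0,B^{-2}I)$ noise. It places no restriction on $P\{Y=k\mid X=x\}$.

Finally, we allow the model to be slightly wrong. The exact model is the case $\gamma=0$.

**Assumption 4.4.** $\|dQ/dP-\omega_{\xi^\star}\|_{2,P}\le\gamma\le1$.

Assumptions 4.2–4.4 are in force for the rest of this subsection. Our central result concerns the step that uses no target labels.

**Theorem 4.5.** *Suppose (3.2) holds and $\gamma\le\tau$. With either learner, Algorithm 1 returns a subspace with $\dim V\lesssim\kappa^{-2}$, and with probability at least $1/2$,*
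$$\max_k\operatorname{dist}(d_k,V)\lesssim\sqrt\kappa\,\rho.$$
*The net learner uses $\lesssim1+p\,\tau^{-2}\log(2+1/(\kappa\rho))$ samples. The polynomial learner uses at most $\tau^{-4}(CKpD)^{cD}$ samples, where $D=\lceil\log_2(C\sqrt K/\kappa)\rceil$.*

Within $V$, the problem is convex and low-dimensional.

**Lemma 4.6.** *Suppose (3.2) holds, and let $V$ be a fixed subspace with $\max_k\operatorname{dist}(d_k,V)\le\beta$. Solve (3.4) with $m$ labeled samples from each domain. With probability at least $1-\delta$,*
$$\|\tilde\xi-\xi^\star\|_{\max}\lesssim\beta+\gamma+\sqrt{(1+\dim V)/(\delta m)}.$$

Alternating the two steps gives the main theorem.

**Theorem 4.7.** *There is $H=CK^c$ with the following property. Let $\epsilon,\delta\in(0,1/2]$ and $\gamma\le\epsilon^2/H$. There are two estimators, each using at most*
$$m=H\epsilon^{-2}\log(1/\delta)$$
*labeled target samples, that satisfy with probability at least $1-\delta$*
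$$\|\hat\xi-\xi^\star\|_{\max}\le\epsilon\qquad\text{and}\qquad\|\omega_{\hat\xi}-dQ/dP\|_{2,P}\le\epsilon.$$

*(a) The first uses $n_P,n_Q\le H\,p\,\epsilon^{-4}\log(1/\epsilon)\log(1/\delta)$.*

*(b) For the second, $n_P$, $n_Q$ and the expected running time are at most $(Kp)^{C\log K}\epsilon^{-c}\log^2(1/\delta)$.*

Running time counts operations on real numbers, with a spectral decomposition charged cubic cost.

With no target labels at all, the parameter can still be narrowed down to a list whose length does not depend on $p$.

**Corollary 4.8.** *In the setting of Theorem 4.7, an algorithm with $m=0$ outputs at most $\epsilon^{-H}\log(1/\delta)$ parameters. With probability at least $1-\delta$, one of them is within $\epsilon$ of $\xi^\star$. Its sample size and expected running time are at most $(Kp)^{C\log K}\epsilon^{-H}\log(1/\delta)$.*

We now return to the two uses of the weights proposed by Maity et al. (2023).

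**Target performance evaluation.** On the event of Theorem 4.7, $|\mathbb E_Qg-\mathbb E_P[\omega_{\hat\xi}\,g]|\le\epsilon$ simultaneously for all $g$ with $|g|\le1$. One small set of target labels therefore serves to evaluate any number of models.

**Fine-tuning.** Let the loss be bounded by one, and minimize the $\omega_{\hat\xi}$-weighted empirical risk over a class $\mathcal F$ on a fresh source sample. By the previous bound and symmetrization, the expected excess target risk is at most $2\epsilon$ plus twice the Rademacher complexity of the weighted loss class. The complexity of $\mathcal F$ is paid for entirely with source data.

### 4.3 Optimality

**Theorem 4.9.** *There is an absolute constant $c_0>0$ with the following property. Let $B\ge3$, $K\ge2$, $p\ge2$ and $\epsilon\le c_0$. Suppose an estimator satisfies $\|\hat\xi-\xi^\star\|_{\max}\le\epsilon$ with probability at least $3/4$ whenever Assumptions 4.2–4.4 hold with $\gamma=0$. Then*
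$$m\ge c_0\epsilon^{-2}\qquad\text{and}\qquad m\epsilon^2+\min(n_P,n_Q)\,\epsilon^4\ge c_0p.$$
*If the guarantee extends to $\gamma=\epsilon^2/c_0$, then $m\ge c_0p\,\epsilon^{-2}$ for all $n_P$ and $n_Q$.*

So for fixed $K$ and $B$, the number of labels in Theorem 4.7 is optimal. Any method with $m\le c_0p/(2\epsilon^2)$ needs order $p/\epsilon^4$ samples from *each* domain, and cannot tolerate misspecification beyond order $\epsilon^2$. The bounds on $m$ and $n_Q$ are proved with a known Gaussian source. An arbitrary unknown source thus costs at most a logarithm more target data than that special case.

Some continuity of the features is also necessary. Let $P$ be uniform on $\{\pm1\}^p\times\{\pm1\}$ and let $dQ/dP=1+yx_j/2$ for an unknown $j$. This is an exponential tilt satisfying Assumption 4.2, and $Q_X=P_X$. By Fano's inequality, finding $j$ takes order $\log p$ labels.

## 5 Conclusion

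Under an exponential tilt with continuous features, unlabeled target data make the label complexity independent of the dimension, whether or not the model is identified.

Several limitations remain. We have not optimized the power of $K$, and our constants grow rapidly with $B$, so the results concern shifts of bounded size. A factor $\log(1/\epsilon)$ separates our bounds on $n_P$ and $n_Q$. The sample-efficient estimator takes exponential time, while the efficient one uses more source and unlabeled data and is only quasi-polynomial in $K$. We do not know whether one algorithm can be optimal in both respects. We report no experiments.

## References

- X. Bing, F. Bunea, J. Niles-Weed and M. Wegkamp. The EM-algorithm and the method of moments in softmax mixture models. arXiv:2409.09903, 2024.
- V. Castelli and T. Cover. On the exponential value of labeled samples. *Pattern Recognition Letters*, 1995.
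- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
- M. Cheng, S. Maity, Q. Tian and P. Li. Transfer learning under group-label shift: a semiparametric exponential tilting approach. arXiv:2509.22268, 2025.
- S. Choi. Conformal prediction under exponential-tilt joint shift. arXiv:2609.30886, 2026.
- I. Diakonikolas, G. Iakovidis, D. Kane and N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525, 2025.
- I. Diakonikolas and D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*, 2020.
- N. Doss, Y. Wu, P. Yang and H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 2023.
- W. Ha and Y. Chen. When few labeled target data suffice: a theory of semi-supervised domain adaptation via fine-tuning from multiple adaptive starts. arXiv:2507.14661, 2025.
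- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
- S. Maity. Estimation with missing not at random binary outcomes via exponential tilts. arXiv:2502.06046, 2025.
- S. Maity, M. Yurochkin, M. Banerjee and Y. Sun. Understanding new tasks through the lens of training data via exponential tilting. *ICLR*, 2023.
- A. Marshall and I. Olkin. Scaling of matrices to achieve specified row and column sums. *Numerische Mathematik*, 1968.
- A. Samarov. Exploring regression structure using nonparametric functional estimation. *JASA*, 1993.
- A. Ţifrea, G. Yüce, A. Sanyal and F. Yang. Can semi-supervised learning use all the data effectively? A lower bound perspective. *NeurIPS*, 2023.
- S. Vempala and G. Wang. A spectral algorithm for learning mixture models. *JCSS*, 2004.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.
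- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proofs

The constants hidden in $\lesssim$ never depend on $p$, $\rho$, $\kappa$ or $D$.

### A.1 Moment bounds

Assumption 4.2 gives $\mathbb E_Pe^{t|b^\top S|}\le C$ for unit vectors $b$ and any $t$ depending only on $B$. Also
$$\mathbb E_P\,\omega_{\xi^\star}^2\le\sum_k\mathbb E_Pe^{2\xi_k^{\star\top}S}\le CK,$$
so $\|dQ/dP\|_{2,P}\lesssim1$. By Hölder's inequality, any product of boundedly many factors of the form $|b^\top S|$ or $e^{t|b^\top S|}$ has mean $\lesssim1$ under $P$, $Q$ and $\nu$. We use this without further comment, along with $\mathbb E_Pg\le2\mathbb E_\nu g$ for $g\ge0$. In particular,
$$\|\omega_\xi-\omega_{\xi'}\|_{2,P}\lesssim\|\xi-\xi'\|_{\max}\qquad\text{if }\|\xi\|_{\max},\|\xi'\|_{\max}\le2B.\tag{A.1}$$

Since $a_ke^{\Delta_k^\top S}=a_0e^{\xi_k^{\star\top}S}$ and $a_0\le1$, every square-integrable $g(X)$ satisfies
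$$\big|\mathbb E_\nu[g\,a_Y\,u_{\Delta,Y}]\big|=\tfrac12\big|\mathbb E_P[g\,a_0\,(\omega_{\xi^\star}-dQ/dP)]\big|\le\gamma\|g\|_{2,\nu}.\tag{A.2}$$

### A.2 Proof of Proposition 4.1

Suppose the span has dimension greater than $K^2$. Then we can choose solutions $\xi^1,\dots,\xi^{K+1}$ such that each $\xi^j$ has a slope outside the span $V_{j-1}$ of the slopes of its predecessors. Write $u^j=u_{\xi^j}$. These $K+1$ vectors are almost everywhere orthogonal to $\pi(x)$, so they are linearly dependent on a set of positive measure.

Let $j$ be the first index for which $u^1,\dots,u^j$ are dependent on a set of positive measure. Their minors are analytic, so they are dependent everywhere. Put $E(x)=\operatorname{span}\{u^i(x):i<j\}$. Then $u^j(x)\in E(x)$ whenever $\dim E(x)=j-1$, and this holds for almost every $x$.

Choose $v\perp V_{j-1}$ and $k$ with $v^\top\theta^j_k\ne0$. Since $E(x\pm v)=E(x)$, the vector
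$$u^j(x+v)+u^j(x-v)-2u^j(x)$$
lies in $E(x)$, and is therefore orthogonal to $\pi(x)$, for almost every $x$. By convexity its coordinates are nonnegative and its $k$-th coordinate is positive. Hence $p\{x,Y=k\}=0$ almost everywhere, a contradiction. ∎

### A.3 Proof of Theorem 4.5

The dimension bound is immediate from Algorithm 1. Define the cost of a design by
$$A(\mu)=\mathbb E_\nu\Big[\|u_\Delta(X)\|_{\Sigma(X)^{-1}}+\frac{a_Y(X)}{\tau\zeta_Y(X)}+\int r(u,X)\,\mu(du)\Big].$$
We show that low regret implies low cost, that both learners have low regret, and that low cost yields the subspace.

Call a map $u^\circ$ a *comparator* if $\|u^\circ-u_\Delta/\psi\|_{2,\nu}\le\tau$ for some function $\psi(x)\ge1$ with $\|\psi\|_{2,\nu}\lesssim1$. Put
$$\operatorname{Reg}(\mu)=\mathbb E_\nu\Big[G_\mu(u^\circ)-\int(G_\mu-r)\,d\mu\Big].$$

**Lemma A.1.** *For every design and every comparator, $A(\mu)\lesssim\operatorname{Reg}(\mu)+4L+1$.*

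*Proof.* By (3.3), at every $(x,y)$,
$$\int G_\mu\,d\mu=\operatorname{tr}(I-\tau^2\Sigma^{-1})-\frac{a_y}\tau\big((\Sigma-\tau^2I)\zeta\big)_y\le L-\frac{a_y}{\tau\zeta_y}+\tau\zeta_y\le2L-\frac{a_y}{\tau\zeta_y}.$$

Let $\ell^2=\mathbb E_\nu\|u^\circ\|^2_{\Sigma^{-1}}$. By Cauchy–Schwarz and (3.3), $\|\zeta^\top u^\circ\|_{2,\nu}\le\sqrt L\,\ell$. Split $u^\circ_Y$ into $u_{\Delta,Y}/\psi$ and a remainder, and apply (A.2) with $g=\zeta^\top u^\circ/\psi$. This gives
$$\big|\mathbb E_\nu[(\zeta^\top u^\circ)\,a_Yu^\circ_Y]\big|\le(\gamma+\tau)\sqrt L\,\ell\le2\tau\sqrt L\,\ell.$$
Hence $\mathbb E_\nu G_\mu(u^\circ)\ge\ell^2-2\sqrt L\,\ell\ge\ell^2/2-2L$, and so
$$\operatorname{Reg}(\mu)+4L\ \ge\ \frac{\ell^2}2+\mathbb E_\nu\frac{a_Y}{\tau\zeta_Y}+\mathbb E_\nu\!\int r\,d\mu.$$
Finally, $\Sigma\succeq\tau^2I$ implies $\mathbb E_\nu\|u_\Delta\|_{\Sigma^{-1}}\le\|\psi\|_{2,\nu}(\ell+1)\lesssim1+\ell^2$. ∎

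**Lemma A.2.** *With either learner, the design in step 1 of Algorithm 1 satisfies $\mathbb E A(\mu)\lesssim1$.*

*Proof.* Let $\mu_t$ be the design at step $t\le n$. Let $G_t$ and $r_t$ be $G_{\mu_t}$ and $r$ evaluated at the $t$-th draw from $\nu$, which is independent of $\mu_t$. By Lemma A.1, it suffices to find a fixed comparator with
$$\frac1n\,\mathbb E\sum_{t=1}^n\Big[G_t(u^\circ)-\int(G_t-r_t)\,d\mu_t\Big]\lesssim1.\tag{A.3}$$
The two regret calculations below are the standard ones (Cesa-Bianchi and Lugosi, 2006; Zinkevich, 2003).

**The net learner.** For $\|\Delta'\|_{\max}\le\rho$, let $\bar u_{\Delta'}(x)=u_{\Delta'}(x)/\|u_{\Delta'}(x)\|_1$. Up to the sign of one coordinate, this is the softmax of $(0,\Delta_1'^\top S,\dots,\Delta_K'^\top S)$. The first and second partial derivatives of the softmax are bounded by absolute constants. Writing $d_k'$ for the slopes of $\Delta'$, we obtain
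$$\|\bar u_{\Delta'}-\bar u_\Delta\|_{2,\nu}\le H_0\|\Delta'-\Delta\|_{\max},\qquad\|\nabla\bar u_{\Delta'}(x)-\nabla\bar u_{\Delta'}(0)\|_F\lesssim\rho\sum_k|d_k'^\top x|,$$
with $H_0\lesssim1$. The second bound gives $\mathbb E_\nu r(\bar u_{\Delta'},X)\lesssim1$.

Let $\mathcal N$ consist of the maps $\bar u_{\Delta'}$ for $\Delta'$ in a $(\tau/H_0)$-net of $\{\|\Delta'\|_{\max}\le\rho\}$. It contains a comparator $u^\circ$, with $\psi=\|u_\Delta\|_1$. We can choose the net so that
$$\log|\mathcal N|\le K(p+1)\log\big(1+2H_0/(\kappa\rho)\big).$$
The learner plays the probability measure $\mu_t\propto\exp(\lambda\sum_{s<t}G_s)$ on $\mathcal N$, with $\lambda=\tau^2/(4L^2)$.

Every $u\in\mathcal N$ has $\|u(x)\|\le1$, so $\|u\|_{\Sigma^{-1}}\le1/\tau$ and $|G_t(u)|\le2\sqrt L\,\tau^{-1}\|u\|_{\Sigma^{-1}}$. Since $\int\|u\|^2_{\Sigma^{-1}}d\mu_t\le L$, we get
$$\lambda|G_t|\le1,\qquad\int G_t^2\,d\mu_t\le4L^2/\tau^2=1/\lambda.$$
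Telescoping the normalizers and using $e^z\le1+z+z^2$ for $|z|\le1$,
$$\lambda\sum_tG_t(u^\circ)-\log|\mathcal N|\le\sum_t\log\int e^{\lambda G_t}d\mu_t\le\lambda\sum_t\int G_t\,d\mu_t+\lambda n.$$
Together with the roughness bound, this proves (A.3) for $n=1+\lfloor\lambda^{-1}\log|\mathcal N|\rfloor$.

**The polynomial learner.** Write the polynomial maps of degree at most $D$ as $u(x)=\Phi(x)h$. Here $h$ lists the monomial coefficients and has dimension at most $L(p+1)^D$. Let $\Delta_k=(\Delta_{k0},d_k)$, and define
$$u_0^\circ=-1,\qquad u_k^\circ(x)=e^{\Delta_{k0}}\sum_{j=0}^D(d_k^\top x)^j/j!.$$
For real $z$,
$$\Big|e^z-\sum_{j\le D}z^j/j!\Big|\le\frac{|z|^{D+1}e^{|z|}}{(D+1)!}\le2^{1-D}z^2e^{3|z|}.$$

We apply this with $z_k=d_k^\top X$. Under $P$, the mean of $z_k^4e^{6|z_k|}$ is at most $C\rho^4$. The same holds under $Q$. Indeed, $\mathbb E_P\omega_{\xi^\star}\le2$ and $\mathbb E_P\omega_{\xi^\star}^j\le Ke^{Cj^2}$ give only a factor that is polynomial in $K$, and we absorb that factor by enlarging $D$ by a constant multiple. Explicitly, Section A.1 gives
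$$\|u^\circ-u_\Delta\|_{2,\nu}\le CK^{c_1}2^{-D}\rho^2$$
for an absolute constant $c_1$, and the learner uses the degree $\lceil\log_2(CK^{c_1}/\kappa)\rceil$. This is at most an absolute multiple of the $D$ in Theorem 4.5, which affects only the constant $c$ in the stated sample bound. We continue to call the degree $D$. With this choice $u^\circ$ is a comparator, with $\psi=1$.

Next, $\|\nabla u_k^\circ(x)-\nabla u_k^\circ(0)\|\le e^B\rho|d_k^\top x|e^{|d_k^\top x|}$, so $\mathbb E_\nu r(u^\circ,X)\lesssim1$. The coefficient of $x^\iota$ in $u_k^\circ$ is $e^{\Delta_{k0}}d_k^\iota/\iota!$ for each multi-index $\iota$. Hence the coefficient vector of $u^\circ$ satisfies
$$\|h^\circ\|^2\le\Lambda:=1+Ke^{2B+B^2}.$$

Let $\mathcal W=\{W\succeq0:\operatorname{tr}W\le\Lambda\}$. A matrix with spectral decomposition $W=\sum_iw_ih_ih_i^\top$ defines the design with mass $w_i$ at $\Phi h_i$. The function $h\mapsto(G_t-r_t)(\Phi h)$ is a quadratic form. Call its symmetric matrix $M_t$. The learner starts at $W_1=0$ and takes $W_{t+1}$ to be the Frobenius projection of $W_t+\lambda M_t$ onto $\mathcal W$. Then $\int(G_t-r_t)\,d\mu_t=\langle M_t,W_t\rangle$. Expanding $\|W_t+\lambda M_t-h^\circ h^{\circ\top}\|_F^2$ and telescoping gives
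$$\sum_t\langle M_t,\,h^\circ h^{\circ\top}-W_t\rangle\le\frac{\Lambda^2}{2\lambda}+\frac\lambda2\sum_t\|M_t\|_F^2.$$

By (3.3) and $\tau\le\rho^2$, at the $t$-th draw $X$,
$$\|M_t\|_F\le\tau^{-2}\big(2\sqrt L\,\|\Phi(X)\|_F^2+\|\nabla\Phi(X)-\nabla\Phi(0)\|_F^2\big).$$
Since $\mathbb E_\nu|X_i|^j\lesssim j!$ for each coordinate $X_i$, we have $\mathbb E\|M_t\|_F^2\le\Gamma:=\tau^{-4}(CKpD)^{cD}$. Take $\lambda=1/\Gamma$ and $n=\lceil\Lambda^2\Gamma\rceil$. The left side of (A.3) is then at most $1+\mathbb E_\nu r(u^\circ,X)\lesssim1$. ∎

The values of $n$ above give the sample sizes in Theorem 4.5. We next pass from the design to the few functions drawn from it. Let $\hat\Sigma(x)=\tau^2I+F(x)F(x)^\top$. We will use the least-norm identity
$$\|u\|^2_{(\tau^2I+MM^\top)^{-1}}=\min\{\|b\|^2+\|h\|^2:\ u=\tau b+Mh\}.\tag{A.4}$$

**Lemma A.3.** *With probability at least $1/2$,*
$$\mathbb E_P\|u_\Delta\|_{\hat\Sigma^{-1}}+\mathbb E_P\|\zeta\|_{\hat\Sigma}+\mathbb E_P\frac{a_Y}{\tau\zeta_Y}+\frac1\tau\sup_{v\perp V,\ \|v\|\le1}\mathbb E_P\|\partial_vF\|_F\ \lesssim\ 1.\tag{A.5}$$

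*Proof.* By Lemma A.2 and Markov's inequality, it suffices to show that, given $\mu$, each term has mean $\lesssim1+A(\mu)$. This is clear for the third term.

*First term.* Fix $x$ and let $M=(\Sigma(x)-\tau^2I)^{1/2}$. Then $F(x)$ is distributed as $MN$, where $N$ is an $L\times(L+2)$ standard Gaussian matrix. Write $u_\Delta(x)=\tau b+Mh$ with the minimizer in (A.4). Then
$$u_\Delta(x)=\tau b+MNh',\qquad h'=N^\top(NN^\top)^{-1}h.$$
The inverse Wishart mean is $\mathbb E(NN^\top)^{-1}=I$, so $\mathbb E\|h'\|^2=\|h\|^2$. Therefore $\mathbb E\|u_\Delta(x)\|^2_{\hat\Sigma^{-1}}\le\|u_\Delta(x)\|^2_{\Sigma^{-1}}$. Apply Jensen's inequality and integrate over $x$.

*Second term.* We have $\mathbb E\hat\Sigma\preceq(L+2)\Sigma$, so $\mathbb E\|\zeta\|^2_{\hat\Sigma}\le L(L+2)$.

*Fourth term.* Let $f$ be an entry of $F$. Put $Z=\nabla f(X)-\nabla f(0)$ for $X\sim P_X$, and let $Z_i$ be its value at the point $X_i$ of step 3. If $v\perp V$, then $\partial_vf(X)=v^\top Z$ and every $v^\top Z_i$ vanishes. So
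$$\sup_{v\perp V,\ \|v\|\le1}\mathbb E_P|\partial_vf|\le\sup_{\|v\|\le1}\Big(\mathbb E_P|v^\top Z|-\frac1R\sum_{i=1}^R|v^\top Z_i|\Big).$$
Given $F$, symmetrization and the contraction principle bound the mean of the right side by $2(\mathbb E_P\|Z\|^2/R)^{1/2}$. The mean of $\mathbb E_P\|Z\|^2$ over the Gaussian coefficients is at most $2\rho^4A(\mu)$. As $R\ge\kappa^{-2}$, the resulting bound is $2\tau\sqrt{2A(\mu)}$. Sum over the $L(L+2)$ entries. ∎

**The convexity argument.** Assume (A.5). Fix a class $k$ and a unit vector $v\perp V$. It remains to show that $(d_k^\top v)^2\lesssim\tau$.

Let $s=1/(4B^2K)$, and define
$$\underline p(x)=\Big(p_X(x)-\int_{-s}^s|\partial_vp_X(x+tv)|\,dt\Big)_+.$$
For each $|t|\le s$ we have $\underline p(x)\le p_X(x+tv)$ almost everywhere. By Assumption 4.3, $\int\underline p\ge1-1/(2BK)$. Hence the measure $\underline P(dx,y)=\underline p(x)P\{Y=y\mid X=x\}\,dx$ satisfies
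$$\underline P\le P,\qquad\underline P\{Y=k\}\ge\frac1{2BK},\qquad\int g(x+tv)\,d\underline P\le\mathbb E_Pg(X)\tag{A.6}$$
for all $g\ge0$ and $|t|\le s$.

Write $x_j=x+jsv$, and consider
$$\begin{aligned}\Xi(x,y)={}&\sum_{j=-1}^1\|u_\Delta(x_j)\|_{\hat\Sigma(x_j)^{-1}}+\|\zeta(x)\|_{\hat\Sigma(x)}+\frac1\tau\int_{-s}^s\|\partial_vF(x+tv)\|_F\,dt\\&+\frac{a_y(x)}{\tau\zeta_y(x)}+\frac1{a_k(x)e^{\Delta_k^\top S(x)}}.\end{aligned}$$
The last term equals $\sum_{l=0}^Ke^{(\hat\xi_l-\xi_k^\star)^\top S}$, which has mean $\lesssim1$. Thus (A.5) and (A.6) give $\int\Xi\,d\underline P\lesssim1$. Since $\underline P\{Y=k\}\ge1/(2BK)$, there is a point $x$ with $\Xi(x,k)\lesssim1$. Fix this point and write $\zeta=\zeta(x)$.

For $j\in\{-1,0,1\}$, write $u_\Delta(x_j)=\tau b+F(x_j)h$ with the minimizer in (A.4). Then
$$\zeta^\top u_\Delta(x_j)=\tau\zeta^\top b+\zeta^\top F(x)h+\zeta^\top\big(F(x_j)-F(x)\big)h.$$
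By Cauchy–Schwarz and (3.3),
$$|\zeta^\top u_\Delta(x_j)|\le\|u_\Delta(x_j)\|_{\hat\Sigma(x_j)^{-1}}\Big(\|\zeta\|_{\hat\Sigma(x)}+\frac{\sqrt L}\tau\|F(x_j)-F(x)\|_F\Big)\lesssim1.$$

Take the second difference in $j$. Every coordinate of $\zeta$ is positive, so no cancellation occurs:
$$1\gtrsim\sum_{l=1}^K\zeta_l\,e^{\Delta_l^\top S(x)}\big(2\cosh(s\,d_l^\top v)-2\big)\ge\zeta_k\,e^{\Delta_k^\top S(x)}s^2(d_k^\top v)^2\ge\frac{s^2(d_k^\top v)^2}{\tau\,\Xi(x,k)^2}.$$
The last inequality uses the last two terms of $\Xi$. Therefore $(d_k^\top v)^2\lesssim\tau=\kappa\rho^2$, uniformly in $k$ and $v$. This proves Theorem 4.5. ∎

### A.4 Proof of Lemma 4.6

Let $e=\sqrt{\dim U/(\delta m)}$, and let $\hat{\mathcal L}_k$ be the objective in (3.4). All points of $\mathcal C_k$ have norm at most $2B$.

**Small-ball bound.** We claim that $P\{|b^\top S|\le t\}\le2B^2\sqrt t$ for every unit vector $b=(b_0,b')$ and $t\le1/4$. By Assumption 4.3, each unit projection of $X$ has density at most $B$. This proves the claim if $\|b'\|\ge\sqrt t$. Otherwise $|b_0|\ge\sqrt3/2$, so the event forces $|b'^\top X|\ge1/2$. Chebyshev's inequality then bounds its probability by $4B^2t\le2B^2\sqrt t$.

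**Strong convexity.** Markov's inequality gives $P\{\exp(\xi_k^\top S)\le t\}\le Ct$ for $\xi_k\in\mathcal C_k$. We can therefore choose $t$ with $1/t\lesssim1$ such that all the events
$$\{Y=k,\ |b^\top S|>t,\ \exp(\xi_k^\top S)>t\},\qquad b\in U,\ \|b\|=1,\ \xi_k\in\mathcal C_k,$$
have probability at least $1/(2BK)$.

For each $k$ these events form a class of VC dimension at most $c\dim U$. For such a class, the largest deviation between empirical and true probabilities has mean at most $c\sqrt{\dim U/m}$ (Vershynin, 2018, Theorem 8.3.23). Its variance is at most $1/m$ by bounded differences. So with probability at least $1-\delta/2$, all these deviations are at most $H_1e$, for some $H_1\lesssim1$.

If $H_1e>1/(4BK)$, the lemma is trivial because the error is at most $2B$. Otherwise
$$b^\top\nabla^2\hat{\mathcal L}_k\,b\ge\sigma:=t^3/(4BK)$$
on $\mathcal C_k$ for all unit $b\in U$, and $1/\sigma\lesssim1$.

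**Gradient bound.** Let $\Pi$ be the projection onto $U$, and put $\xi_k^\circ=\hat\xi_k+\Pi\Delta_k\in\mathcal C_k$. Then $\|\xi_k^\circ-\xi_k^\star\|\le\beta$. For a unit vector $b$, (A.1) and Assumption 4.4 give
$$\big|\mathbb E\,b^\top\nabla\hat{\mathcal L}_k(\xi_k^\circ)\big|=\big|\mathbb E_P[\mathbb 1\{Y=k\}(\omega_{\xi^\circ}-dQ/dP)\,b^\top S]\big|\lesssim\beta+\gamma.$$
The variance of $b^\top\nabla\hat{\mathcal L}_k(\xi_k^\circ)$ is $\lesssim1/m$. Summing the variances over an orthonormal basis of $U$, we find that with probability at least $1-\delta/2$,
$$\max_k\|\Pi\nabla\hat{\mathcal L}_k(\xi_k^\circ)\|\lesssim\beta+\gamma+e.$$
Strong convexity and the optimality of $\tilde\xi_k$ give $\sigma\|\tilde\xi_k-\xi_k^\circ\|\le\|\Pi\nabla\hat{\mathcal L}_k(\xi_k^\circ)\|$. The lemma follows. ∎

### A.5 Proofs of Theorem 4.7 and Corollary 4.8

**Accuracy.** Let $J=\lceil\log_2(B/\epsilon)\rceil$. Number the rounds backwards as $i=J,\dots,1$, and give round $i$ the radius $\rho_i=B2^{i-J}>2^{i-1}\epsilon$. Every round uses fresh data. In round $i$, run Algorithm 1 independently $i+3$ times and let $V$ be the sum of the outputs. Then solve (3.4) with $m_i$ labeled samples from each domain.

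Suppose $\gamma\le\kappa\epsilon^2$ and (3.2) holds at the start of round $i$. By Theorem 4.5 and Lemma 4.6, with probability at least $1-2\cdot2^{-i-3}$ the new error is
$$\lesssim\ \sqrt\kappa\,\rho_i+\kappa^{-1}\sqrt{i2^i/m_i}.$$
Choose $\kappa$ with $1/\kappa\lesssim1$, and then $m_i\lesssim i2^i\rho_i^{-2}$, so that this error is at most $\rho_i/2$. Projection onto the ball of radius $B$ does not increase the error, so (3.2) holds in the next round. With probability at least $3/4$ all rounds succeed, and the final error is at most $\epsilon$.

Repeat the whole procedure $\lceil c\log(1/\delta)\rceil$ times. Return an output that is within $2\epsilon$ of more than half of the outputs, if there is one. By Hoeffding's inequality, with probability at least $1-\delta$ such an output exists and has error at most $3\epsilon$. The bound on the weights follows from (A.1) and Assumption 4.4, after dividing $\epsilon$ by a factor $\lesssim1$.

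**Sample sizes.** One repetition uses
$$\sum_im_i\lesssim\epsilon^{-2}\sum_ii2^{-i}\lesssim\epsilon^{-2}$$
target labels. With the net learner, the number of other samples is
$$\lesssim\ \sum_i i\,p\,\rho_i^{-4}\log(1/\epsilon)\lesssim p\,\epsilon^{-4}\log(1/\epsilon).$$
This proves (a).

**Running time.** With the polynomial learner, $D\le C\log K$. The number of steps and the matrix dimensions are therefore at most $(Kp)^{C\log K}\epsilon^{-c}$. Projection onto $\mathcal W$ takes one spectral decomposition and a projection of the eigenvalues onto a simplex.

The remaining operations are the convex programs for $\zeta$ and for (3.4). Neither needs an exact solution. Any positive $\zeta$ with $1\le\zeta_k(\Sigma\zeta)_k\le2$ satisfies (3.3) up to factors of two, which changes only the constants. In (3.4), strong convexity shows that an objective gap of $\sigma\rho_i^2/200$ moves the solution by at most $\rho_i/10$. Both programs have at most $CK^c\log(1/\epsilon)$ variables, and the ellipsoid method reaches these accuracies in expected polynomial time. This proves (b). ∎

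**Proof of Corollary 4.8.** Maintain a list of candidates, starting from $\{0\}$. In each round, run Algorithm 1 with the polynomial learner once for each candidate. Replace the candidate by a $(\rho/4)$-net of $\prod_k\mathcal C_k$, with blocks projected onto the ball of radius $B$. This net has at most $9^{K\dim U}\le2^{H_2}$ points, for some $H_2\lesssim1$.

Choose $\kappa$ so that the distance bound in Theorem 4.5 is at most $\rho/4$. If a candidate satisfies (3.2), then with probability at least $1/2$ one of its replacements satisfies (3.2) with radius $\rho/2$. After $J$ rounds the list has at most $2^{H_2J}$ members, and it contains an $\epsilon$-accurate one with probability at least $2^{-J}$. Take the union of $\lceil2^J\log(1/\delta)\rceil$ independent lists. Since $J\le C\log_2(1/\epsilon)$, the stated bounds follow. ∎

### A.6 Proof of Theorem 4.9

It suffices to treat $K=2$, with labels $y=\pm1$. For larger $K$, draw from the two-class problem with probability $2/K$. Otherwise, in both domains, draw $X\sim N(0,I)$ and an independent uniform label from the remaining classes. This preserves the assumptions, and each $K$-class sample can be simulated from at most one two-class sample.

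Let $P_0$ be the law under which $X\sim N(0,I)$ and $Y$ is independent and uniform. For $\|\theta\|\le4\epsilon\le1$, write $t=\theta^\top x$ and $Z_\theta=\mathbb E_{P_0}\operatorname{sech}t$. Since $1-t^2/2\le\operatorname{sech}t\le1$, we have $Z_\theta\ge1/2$. We use three families, in each of which class $y$ has slope $y\theta$.

| Family | $dP/dP_0$ | $dQ/dP_0$ | $\omega_{\xi^\star}$ |
|---|---|---|---|
| I | $1$ | $e^{yt-\theta^\top\theta/2}$ | $e^{yt-\theta^\top\theta/2}$ |
| II | $Z_\theta^{-1}\operatorname{sech}t$ | $1+y\tanh t$ | $Z_\theta e^{yt}$ |
| III | $1$ | $1+y\tanh t$ | $e^{yt}$ |

Family I is the symmetric Gaussian mixture used by Ţifrea et al. (2023). Families I and II are exact tilts. Family III satisfies Assumption 4.4 with $\gamma\le c\epsilon^2$, because $|e^{yt}-1-y\tanh t|\le ct^2e^{|t|}$. In all three, $dP/dP_0\le2$ and $|\partial_v\log p_X|\le|v^\top x|+1$. It follows that Assumptions 4.2 and 4.3 hold with $B=3$.

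In every family, $\mathrm{KL}(Q\|P_0)\le\|\theta\|^2$. The other data carry the following information.

- In family I, $P=P_0$ and $\chi^2(Q_X\|P_{0,X})=\cosh(\|\theta\|^2)-1\le\|\theta\|^4$.
- In family II, $Q_X=P_{0,X}$ and $\chi^2(P\|P_0)=Z_\theta^{-2}\operatorname{Var}(\operatorname{sech}t)\le3\|\theta\|^4$.
- In family III, $P=P_0$ and $Q_X=P_{0,X}$.

By a volume comparison, the ball of radius $4\epsilon$ contains $2^p$ points at mutual distances greater than $2\epsilon$. Draw $\theta$ uniformly from them. The estimator identifies $\theta$ with probability at least $3/4$. By Fano's inequality, the mutual information between $\theta$ and the data is at least $(3p/4-1)\log2\ge(p/4)\log2$.

This information is at most the largest KL divergence from the law of the data to their law at $\theta=0$. Since $\mathrm{KL}\le\chi^2$, the three families give
$$m\epsilon^2+n_Q\epsilon^4\ge c_0p,\qquad m\epsilon^2+n_P\epsilon^4\ge c_0p,\qquad m\epsilon^2\ge c_0p,$$
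where the last applies when the guarantee covers family III.

Finally, take $\|\theta\|=4\epsilon$ in family I. The parameters $\theta$ and $-\theta$ give the same $P$ and the same $Q_X$. Their labeled target laws have KL divergence $32\epsilon^2$. Distinguishing them with probability $3/4$ requires total variation at least $1/2$, so Pinsker's inequality gives $m\ge1/(64\epsilon^2)$. ∎
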